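# Continuous Approximation of Finite Solution Sets of Symmetric Quasi-variational Inclusion Problems: Boundedly Many Branches Suffice Only in Dimension at Most Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider families of symmetric generalized quasi-variational inclusion problems on a compact convex set of finite dimension $d$. The parameter ranges over a compact metric space, the data satisfy the usual continuity and convexity assumptions, and each problem has finitely many solutions. We ask how many continuous functions of the parameter are needed so that one of them is always within a prescribed distance $\varepsilon>0$ of an exact solution. Two functions suffice if $d=1$ and three if $d=2$, whatever the number of parameters, and both bounds are attained. For every $d\ge3$ there is no such bound. With $n$ parameters, $n+1$ functions always suffice, and $n/5$ may be necessary when $d\ge2n$. We give applications to symmetric equilibrium problems and to real polynomial equations of odd degree.

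2020 *Mathematics Subject Classification.* 49J53, 54C65, 55M30, 90C31.

*Keywords.* Symmetric quasi-variational inclusion problems, Stability, Continuous selection, Covering number, Sullivan conjecture.

## 1. Introduction

Let $A,B$ be nonempty compact convex subsets of Euclidean spaces, and put $d=\dim(A\times B)\ge1$. In the symmetric quasi-equilibrium problem of Noor and Oettli [16], each component of a pair $(\bar x,\bar y)\in A\times B$ must minimize its own cost over a set determined by the pair. Fu [11] treated vector costs, and Chen, Huang and Wen [5] treated set-valued data. Anh and Hung [1] placed these models in a common framework, which we state with a parameter.

Let $\Lambda$ be a metric space and $Z$ a topological vector space. Consider multifunctions
$$K:\Lambda\times A\times B\to2^A,\qquad T:\Lambda\times A\times B\to2^B,$$
$$F,P:\Lambda\times A\times B\times A\to2^Z,\qquad G,Q:\Lambda\times B\times A\times B\to2^Z.$$
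Write $M\,r_1\,N$ for $M\cap N\ne\emptyset$ and $M\,r_2\,N$ for $M\subseteq N$. Fix $\alpha\in\{1,2\}$.

(SQIP$_\alpha(\lambda)$): Find $(\bar x,\bar y)$ with $\bar x\in K(\lambda,\bar x,\bar y)$, $\bar y\in T(\lambda,\bar x,\bar y)$ and
$$F(\lambda,\bar x,\bar y,x^*)\;r_\alpha\;P(\lambda,\bar x,\bar y,x^*),\quad\forall x^*\in K(\lambda,\bar x,\bar y),$$
$$G(\lambda,\bar y,\bar x,y^*)\;r_\alpha\;Q(\lambda,\bar y,\bar x,y^*),\quad\forall y^*\in T(\lambda,\bar x,\bar y).$$

Let $\Xi(\lambda)$ be the solution set. We always assume the following.

(i) $K$ and $T$ are continuous with nonempty compact convex values.

(ii) The first relation holds when $x^*=x$, and the second when $y^*=y$.

(iii) For fixed $(\lambda,x,y)$, the points $x^*$ at which the first relation fails form a convex set, and likewise for $y^*$.

(iv) Each relation holds on a closed subset of its domain.

These are parametric forms of assumptions used in [1]. The quasiconvexity in the first variable required there is not needed.

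The stability results in [1, 2, 5] concern the semicontinuity of $\Xi$. The theory of essential solutions, which goes back to Fort [10], concerns solutions that persist under small perturbations. Both are local. The corresponding global question is whether a solution can be followed continuously over all of $\Lambda$. One continuous function cannot do this in general, even approximately, so we ask how many are needed.

**Definition 1.1.** A *$k$-branch $\varepsilon$-selection* of $\Xi$ consists of continuous maps $s_1,\dots,s_k$ from $\Lambda$ to $A\times B$ such that
$$\min_i\operatorname{dist}(s_i(\lambda),\Xi(\lambda))<\varepsilon,\quad\forall\lambda\in\Lambda.$$
The *branch number* $\beta(\Xi)$ is the least $k$ for which such a selection exists for every $\varepsilon>0$.

It suffices to find an open cover $U_1,\dots,U_k$ of $\Lambda$ and continuous maps $s_i$ on $U_i$ with $\operatorname{dist}(s_i(\lambda),\Xi(\lambda))<\varepsilon$. Indeed, one can shrink the cover, apply Tietze's theorem and project onto $A\times B$. All our upper bounds are obtained in this stronger form.

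The least size of such a cover is the approximate version of Smale's covering number [21], which extends the genus of Schwarz [19]. Vassiliev [24, Section 2] asks for its value for real equations, where the solution sets do not form a fibre bundle. The case of one real polynomial is the subject of [23]; see Remark 5.3.

Let $b(d,n)$ be the supremum of $\beta(\Xi)$ over all families on $A\times B$ for which $\Lambda$ is compact, $\dim\Lambda\le n$, and every $\Xi(\lambda)$ is finite. By Lemma 2.4, it depends on $A$ and $B$ only through $d$.

**Theorem 1.2.**

*(a) $b(1,n)=2$ for $n\ge1$, and $b(2,n)=3$ for $n\ge2$.*

*(b) For every $d\ge3$, $b(d,n)\to\infty$ as $n\to\infty$.*

*(c) $b(d,n)\le n+1$ always, and $b(d,n)\ge n/5$ if $d\ge2n$.*

The change at $d=3$ has the following explanation. A solution of index zero may disappear under a small change of parameter, so a continuous branch cannot rely on it. What remains is cohomological information, namely a map into the Eilenberg–MacLane space $K(\mathbb Z,d-1)$ in place of the sphere $S^{d-1}$. These spaces agree for $d=2$. For $d=3$ they differ, and Miller's theorem [15] turns the difference into an obstruction. Dranishnikov [7] used K-theory, and Dydak and Walsh [9] used Miller's theorem, to separate cohomological dimension from covering dimension. Our use of these two tools is modelled on theirs.

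Section 2 collects the tools and reduces the problems to equations. Section 3 proves the upper bounds and part (a). Section 4 proves the lower bounds in (b) and (c). Section 5 contains the applications.

## 2. Preliminaries

**Definition 2.1.** A *field* over $\Lambda$ is a continuous map $g:\Lambda\times\mathbb R^d\to\mathbb R^d$ such that $g(\lambda,z)-z$ is bounded. We write $\Xi_g(\lambda)$ for the zero set of $g_\lambda=g(\lambda,\cdot)$. The number $\beta(\Xi_g)$ is defined as above, with branches in $\mathbb R^d$.

Each $g_\lambda$ has Brouwer degree one on large balls.

**Lemma 2.2.**

*(i) ([26]) A multifunction from a metric space into $\mathbb R^m$ with nonempty convex values and open lower sections has a continuous selection.*

*(ii) ([17]) Every open cover of a compact metric space of dimension at most $n$ has a finite open refinement which is a union of $n+1$ families of pairwise disjoint sets.*

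*(iii) ([12, Chapter IV]) An open disc in the plane remains connected after a totally disconnected compact set is removed.*

**Lemma 2.3.**

*(i) ([15]) If $\pi$ is a locally finite group and $L$ is a finite-dimensional CW complex, then the pointed mapping space $\operatorname{Map}_*(B\pi,L)$ is weakly contractible.*

*(ii) ([14]) If $V$ is a connected pointed CW complex, then $\Omega^3\Sigma^3V$ is weakly equivalent to the union of a sequence of cofibrations starting at a point, with successive quotients $\mathcal C(j)_+\wedge_{\mathfrak S_j}V^{\wedge j}$, $j\ge1$. Here $\mathcal C(j)$ has the homotopy type of a free $\mathfrak S_j$-complex.*

*(iii) (Zabrodsky's lemma; see [8, 15]) Let $E\to\Theta$ be a fibration over a connected CW complex with fibre $E_0$. If the inclusion of the constant maps $L\to\operatorname{Map}(E_0,L)$ is a weak equivalence, then so is $\operatorname{Map}(\Theta,L)\to\operatorname{Map}(E,L)$.*

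In (ii) and (iii), spaces are replaced by CW approximations where necessary. We identify the affine hull of $A\times B$ with $\mathbb R^d$. The next lemma adapts the argument of Shafer and Sonnenschein [20].

**Lemma 2.4.** *Under (i)–(iv), there is a field $g$ with $\Xi_g=\Xi$. Conversely, for every field $g$, some homothetic image of $\Xi_g$ is the solution map of a family on $A\times B$ satisfying (i)–(iv).*

*Proof.* Write $w=(\lambda,x,y)$, and let $N$ be the complement of the graph of $\Xi$. It is the union of four open sets:

- $O_1=\{w:x\notin K(w)\}$;
- the set $O_2$ where the first relation fails for some $x^*\in K(w)$;
- the corresponding sets $O_3,O_4$ for $y$.

Choose relatively closed sets $N_i\subset O_i$ covering $N$, and a continuous $\eta>0$ on $N$ with $\eta(w)\le\operatorname{dist}(x,K(w))$ on $N_1$.

Let $H(w)$ consist of the $x^*\in A$ such that $\operatorname{dist}(x^*,K(w))<\eta(w)$ and, if $w\in N_2$, the first relation fails at $x^*$. This multifunction has nonempty convex values and open lower sections. By Lemma 2.2(i) it has a continuous selection $f_1$, and $f_1(w)\ne x$ on $N_1\cup N_2$. Similarly we obtain $f_2:N\to B$ with $f_2(w)\ne y$ on $N_3\cup N_4$.

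For $z=(x,y)$ put
$$f(\lambda,z)=z+\min\{1,\operatorname{dist}(w,\operatorname{Graph}\Xi)\}\big((f_1,f_2)(w)-z\big)$$
on $N$, and $f(\lambda,z)=z$ elsewhere. Then $f$ is continuous with values in $A\times B$, and the fixed points of $f(\lambda,\cdot)$ form $\Xi(\lambda)$. Take $g(\lambda,z)=z-f(\lambda,\operatorname{pr}z)$, where $\operatorname{pr}$ is the metric projection onto $A\times B$.

Conversely, after conjugation by a homothety, the bounded map $z-g(\lambda,z)=(f_1,f_2)(\lambda,z)$ takes values in $A\times B$. Set $K=\{f_1\}$, $T=\{f_2\}$ and $F=P=G=Q=\{0\}$. □

From now on we work with fields.

## 3. Existence of Continuous Branches

The upper bounds require only that the solution sets be totally disconnected.

**Theorem 3.1.** *Assume that $\Lambda$ is compact, $\dim\Lambda\le n$, and every $\Xi_g(\lambda)$ is totally disconnected. Then $\beta(\Xi_g)\le n+1$.*

*Proof.* Fix $\lambda$. Cover $\Xi_g(\lambda)$ by finitely many disjoint open sets of diameter less than $\varepsilon$. Their boundaries contain no zeros, and $g_\lambda$ has nonzero degree on one of them. That set contains a zero for all nearby parameters. Hence a constant map is an $\varepsilon$-selection near $\lambda$. Apply Lemma 2.2(ii), and combine the constant maps within each disjoint family. □

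Some condition on the solution sets is necessary.

**Example 3.2.** For $\lambda\in[-1,1]$, let $g(\lambda,z)=z-\max\{-1,\min\{1,z+\lambda\}\}$. The solution set is $\{-1\}$ for $\lambda<0$, $[-1,1]$ for $\lambda=0$, and $\{1\}$ for $\lambda>0$. For $\varepsilon<1$, no neighbourhood of $0$ carries a continuous $\varepsilon$-selection.

### 3.1. Dimension one

For a nonempty set $S\subset\mathbb R$ put
$$Y(S)=\{(t,s,s')\in[0,1]\times\mathbb R^2:\ s\in S\text{ if }t<1,\ \ s'\in S\text{ if }t>0\}.$$
This space is path-connected. A continuous map $(t,s,s')$ with values in $Y(S(\lambda))$ gives selections of $S(\lambda)$ on the two open sets $\{t<1\}$ and $\{t>0\}$. A real function acts on triples by acting on $s$ and $s'$.

Fix $m\ge2$. For $I\subset\{1,\dots,m-1\}$ let
$$T_I=\{1,\dots,m\}\cup\bigcup_{i\in I}[i,i+1].$$
For a point $u$ of a unit cube let $I(u)=\{i:u_i<1\}$. Let $\Pi$ be the union of the facets $\{u_i=0\}$ of $[0,1]^{m-1}$, and put $*=(0,1,1)$. The next proof follows the pattern of the proof that cosimplicial groups are fibrant [4, Chapter X].

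**Lemma 3.3.** *Every continuous map $\psi$ on $\Pi$ with $\psi(u)\in Y(T_{I(u)})$ is homotopic, through such maps, to the constant map $*$.*

*Proof.* For $0\le j\le m-1$ and $I\subset\{j+1,\dots,m-1\}$, let $\Phi_j(I)$ be the space of continuous maps $\psi$ on $[0,1]^j$ such that $\psi(u)\in Y(T_{I\cup I(u)})$, and $\psi(u)=*$ whenever some $u_i=0$.

(1) *Every $\Phi_j(I)$ is path-connected.* This holds for $\Phi_0(I)=Y(T_I)$. For $j\ge1$, regard $u_j$ as time. Then $\Phi_j(I)$ is the homotopy fibre of the inclusion
$$\Phi_{j-1}(I)\subset\Phi_{j-1}(I\cup\{j\}).\tag{3.1}$$

Let $[j,j']$ be the component of $T_{I\cup\{j\}}$ containing $j$. Choose a continuous $\rho:\mathbb R\to\mathbb R$ equal to $j$ on $[j,j']$ and to the identity outside $(j,j'+1)$. For every $I'\subset\{1,\dots,j-1\}$, it maps $T_{I\cup\{j\}\cup I'}$ into $T_{I\cup I'}$. The linear homotopy from the identity to $\rho$ preserves $T_{I\cup\{j\}\cup I'}$ and fixes $1$.

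Thus (3.1) has a pointed right homotopy inverse, and so it is surjective on fundamental groups. Both spaces in (3.1) are path-connected by induction. Hence the homotopy fibre is path-connected.

(2) *We make $\psi$ constant on one facet at a time.* Suppose that $\psi=*$ on the facets $\{u_i=0\}$ with $i<j$. On $\{u_j=0\}$, precompose $\psi$ with the homotopy that moves $u_{j+1},\dots,u_{m-1}$ linearly to $1$. This is allowed because $I(u)$ can only decrease. The result is an element of $\Phi_{j-1}(\{j\})$, which can be deformed to $*$ by (1).

These homotopies are stationary on the earlier facets. Extend them over the remaining faces of $\Pi$ in order of increasing dimension, using the homotopy extension property. The condition on the values is preserved, since $I(u)$ is constant on the interior of a face and is no larger on its boundary. □

Let $C_m=\{a\in\mathbb R^m:a_1\le\dots\le a_m\}$. Denote by $\operatorname{odd}(a)$ the set of numbers occurring an odd number of times in $a$. Write $N_\varepsilon$ for open $\varepsilon$-neighbourhoods in $\mathbb R$, and $N_\varepsilon(a)$ for the neighbourhood of the set of all entries of $a$.

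**Lemma 3.4.** *For every odd $m$ and every $\varepsilon>0$, there is a continuous map $\psi_m$ on $C_m$ such that $\psi_m(a)$ depends only on $\operatorname{odd}(a)$ and belongs to $Y(N_\varepsilon(\operatorname{odd}(a)))$.*

*Proof.* Take $\psi_1(a)=(0,a_1,a_1)$. Let $m\ge3$ and $\delta=\varepsilon/(m+1)$, and take $\psi_{m-2}$ with accuracy $\delta$. On the facet $a_i=a_{i+1}$ of $C_m$, delete these two entries and apply $\psi_{m-2}$. The definitions agree on overlaps. They give a continuous map $\psi$ on $\partial C_m$ with $\psi(a)\in Y(N_\delta(a))$.

(1) *The map $\psi$ is homotopic to $a\mapsto(0,a_1,a_1)$ through maps with values in $Y(N_{2\delta}(a))$.* Put
$$u_i(a)=\min\Big\{1,\frac{a_{i+1}-a_i}{4\delta}\Big\},\qquad \kappa_a(s)=1+\sum_{i=1}^{m-1}\chi\Big(\frac{s-(a_i+a_{i+1})/2}{\delta}\Big),$$
where $\chi:\mathbb R\to[0,1]$ is continuous, equals $0$ on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$. Let $\ell_a$ be the piecewise linear function with $\ell_a(i)=a_i$, constant outside $[1,m]$. It maps $T_{I(u(a))}$ into $N_{2\delta}(a)$.

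Suppose that $|s-a_j|<\delta$, and let $[i,i']$ be the component of $T_{I(u(a))}$ containing $j$. Any gap adjacent to the block $a_i,\dots,a_{i'}$ has length at least $4\delta$. Hence $\kappa_a(s)\in[i,i']$, and the segment from $s$ to $\ell_a\kappa_a(s)$ lies in $N_{2\delta}(a)$. So $\psi$ is homotopic, in the required way, to $a\mapsto\ell_a\kappa_a\psi(a)$. Moreover $\kappa_a\psi(a)\in Y(T_{I(u(a))})$.

The space $\partial C_m$ deformation retracts, along the fibres of $u$, onto its subset where $a_1=0$ and all gaps are at most $4\delta$. The map $u$ identifies this subset with $\Pi$. By Lemma 3.3, $a\mapsto\kappa_a\psi(a)$ is homotopic to $*$ through maps with values in $Y(T_{I(u(a))})$. Applying $\ell_a$ proves (1). Call the resulting homotopy $h_\tau$, with $h_0=\psi$.

(2) *Extension to $C_m$.* Let $\mu(a)$ be the smallest gap of $a$. Obtain $\hat a\in\partial C_m$ by keeping $a_1$ and decreasing every gap by $\mu(a)$. Define
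$$\psi_m(a)=h_{\min\{1,\mu(a)/\delta\}}(\hat a).$$
This is a continuous extension of $\psi$. If $\mu(a)\ge\delta$, its value is $(0,a_1,a_1)$. Otherwise $|a_i-\hat a_i|\le(m-1)\delta$ for all $i$, so its value lies in $Y(N_\varepsilon(a))$. At an interior point all entries are distinct, so they form $\operatorname{odd}(a)$ and this set determines $a$. The lemma follows. □

**Theorem 3.5.** *Let $d=1$, let $\Lambda$ be any metric space, and assume that no $\Xi_g(\lambda)$ contains a nondegenerate interval. Then $\beta(\Xi_g)\le2$.*

*Proof.* Choose $p_0<\dots<p_l$ with gaps less than $\varepsilon/2$, such that every $g_\lambda$ is negative on $(-\infty,p_0]$ and positive on $[p_l,\infty)$. Put
$$c_i(\lambda)=p_{i-1}+(p_i-p_{i-1})\frac{\int_{p_{i-1}}^{p_i}\max\{-g_\lambda,0\}}{\int_{p_{i-1}}^{p_i}|g_\lambda|}.$$
The denominators are positive. Hence $a(\lambda)=(c_1,p_1,c_2,\dots,p_{l-1},c_l)$ is a continuous map into $C_{2l-1}$.

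Consider the step function which starts at $-1$ and changes sign at each entry of $a(\lambda)$, counted with multiplicity. Its jumps form $\operatorname{odd}(a(\lambda))$. On each interval $[p_{i-1},p_i]$, and on each outer ray, it takes a sign on a nondegenerate subinterval only if $g_\lambda$ takes that sign somewhere on the same interval or ray. Thus $g_\lambda$ takes both signs, and therefore has a zero, within $\varepsilon/2$ of each jump.

Compose $a(\lambda)$ with the map of Lemma 3.4 for accuracy $\varepsilon/2$. □

One branch is not enough.

**Example 3.6.** Let $\Lambda=[-3,3]$ and $g(\lambda,z)=z^3-3z-\lambda$ for $|z|\le3$, extended with slope one. For small $\varepsilon$, a continuous $\varepsilon$-selection $s$ would satisfy $|s^3-3s-\lambda|<1$. Then $s(-3)<-2$ and $s(3)>2$, so there are $\lambda_1<\lambda_2$ with $s(\lambda_1)=-1$ and $s(\lambda_2)=1$. This forces $\lambda_1>1$ and $\lambda_2<-1$, a contradiction.

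### 3.2. Dimension two

We first produce points with a small residual. The idea of removing obstructions by iterating a homologically trivial self-map goes back to Conner and Floyd [6]; see also [3].

**Lemma 3.7.** *Let $\Lambda$ be compact, let $\Delta\subset\mathbb R^2$ be a triangle with $0$ in its interior, and let $g:\Lambda\times\Delta\to\mathbb R^2$ be continuous with $g(\lambda,z)=z$ on $\partial\Delta$. For every $\delta>0$ there are an open cover $U_1,U_2,U_3$ of $\Lambda$ and continuous maps $s_i:U_i\to\Delta$ with $|g(\lambda,s_i(\lambda))|<4\delta$.*

*Proof.* We may assume that the closed disc of radius $\delta$ about $0$ lies in the interior of $\Delta$.

(1) *Reduction to a complex.* A fine finite partition of unity approximates $g$ within $\delta$ by $\sum_v\varphi_v(\lambda)g(\lambda_v,z)$. This family factors through the nerve of the partition. So it suffices to obtain the bound $3\delta$ when $\Lambda$ is a finite simplicial complex.

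Triangulate $\Lambda$ and $\Delta$ finely. For a closed simplex $\sigma$ of $\Lambda$, let $S(\sigma)$ be the union of the triangles containing a point $z$ with $|g(\lambda,z)|\le\delta$ for some $\lambda\in\sigma$. These polyhedra are nonempty and increase with $\sigma$. Also $|g|<3\delta$ on $\sigma\times S(\sigma)$.

Let $J(\sigma)$ be the join of three copies of $S(\sigma)$. We write its points as $(t;z_1,z_2,z_3)$, where $t\in\Delta$ has barycentric coordinates $t_i$, and $z_i$ is ignored if $t_i=0$. It suffices to find a continuous map $\psi$ on $\Lambda$ with $\psi(\sigma)\subset J(\sigma)$ for every $\sigma$. We can then take $U_i=\{t_i>0\}$ and $s_i=z_i$.

(2) *A self-map of the join.* Fix $\sigma$, write $S=S(\sigma)$ and $J=J(\sigma)$, and let $J'\subset J$ be the part over $\partial\Delta$. Choose, independently of $\sigma$, a continuous $\rho:\mathbb R^2\to\Delta$ which is the identity on $\partial\Delta$ and maps $\{|v|\ge\delta\}$ into $\partial\Delta$. For $\lambda\in\sigma$ and $t\in\Delta$ write
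$$\rho(g(\lambda,t))=(1-w)t'+w(\tfrac13,\tfrac13,\tfrac13),\qquad t'\in\partial\Delta,\quad 0\le w\le1.$$
If $w>0$, then $t\in S$. If $t\in\partial\Delta$, then $w=0$ and $t'=t$. Hence the formula
$$\phi'_\lambda(t;z_1,z_2,z_3)=(1-w)(t';z_1,z_2,z_3)+w\,t$$
defines a continuous map $J\to J'*S$, where the last $t$ is regarded as a point of $S$.

There is also a map $J'\to S*S$. Let $\mu\ge\nu\ge0$ be the two largest coordinates of $t'$. In the first copy of $S$, give weight $\mu-\nu$ to the $z_i$ with the largest coordinate. In the second copy, give weight $2\nu$ to the $z_j$ whose index is the smaller of the two indices with positive coordinates. Each choice is locally constant wherever its weight is positive, so the map is continuous.

Joining this map with the identity of $S$ and composing with $\phi'_\lambda$ gives $\phi_\lambda:J\to J$. It is jointly continuous in $\lambda$ and the point, and its formula does not depend on $\sigma$.

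(3) *The fourth iterate $\phi_\lambda^4$ is null-homotopic.* Fix a vertex of $S$, and let $c_i$ replace $z_i$ by this vertex. The three maps $c_i$ act simplicially on $J$, and on $J'*S$ through its factor $J'$. They commute with one another and with $\phi'_\lambda$. Consider the chain operator
$$e=(1-c_1)(1-c_2)(1-c_3).$$
On $\widetilde H_*(J)$ it is the identity, because each $c_i$ factors through a cone. On the chains of $J'*S$ it is zero, because each simplex is fixed by some $c_i$. Hence $\phi'_\lambda$, and therefore $\phi_\lambda$, is zero on reduced integral homology.

Each component of the planar polyhedron $S$ is homotopy equivalent to a wedge of circles. Thus $J\simeq\Sigma^2(S\wedge S\wedge S)$ is a wedge of spheres of dimensions $2$ to $5$. By the relative Hurewicz theorem, a homologically trivial self-map of such a wedge sends its $j$-skeleton, up to homotopy, into its $(j-1)$-skeleton. Four iterations give a null-homotopic map.

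(4) *Construction of $\psi$.* Choose $\psi$ on the vertices. Suppose that it is defined on the $j$-skeleton, and replace $\psi(\lambda)$ there by $\phi_\lambda^4(\psi(\lambda))$. Let $\sigma$ be a $(j+1)$-simplex and $\lambda_0\in\sigma$. On $\partial\sigma$, the new map is homotopic in $J(\sigma)$ to $\phi_{\lambda_0}^4\circ\psi$. It is therefore null-homotopic and extends over $\sigma$. Induction completes the proof. □

A small residual does not imply proximity to a zero of the same $g_\lambda$. The next proof deals with this.

**Theorem 3.8.** *Let $d=2$, let $\Lambda$ be compact, and assume that every $\Xi_g(\lambda)$ is totally disconnected. Then $\beta(\Xi_g)\le3$.*

*Proof.* Identify the plane with $\mathbb C$. Let $W$ be the set of $(\lambda,z)$ for which there is an open set $O$, with closure in the open disc $B(z,\varepsilon)$, such that $g_\lambda$ has no zero on $\partial O$ and has nonzero degree on $O$. The set $W$ is open, and $(\lambda,z)\in W$ implies $\operatorname{dist}(z,\Xi_g(\lambda))<\varepsilon$.

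Take a triangle $\Delta$ about $0$ with the following property: for all $\lambda$ and all $z\in\partial\Delta$, the map $g_\lambda$ is nonzero on $B(z,\varepsilon)$, with direction within $\pi/4$ of that of $z$. Every sufficiently large dilate of a fixed triangle has this property. Put $C=(\Lambda\times\Delta)\setminus W$. This compact set contains $\Lambda\times\partial\Delta$.

For $(\lambda,z)\in C$, the set $V(\lambda,z)=B(z,\varepsilon)\setminus\Xi_g(\lambda)$ is connected by Lemma 2.2(iii). The winding number of $g_\lambda$ along any simple closed polygon in it is zero, by the definition of $W$. Hence $g_\lambda$ has a continuous argument $\theta$ on $V(\lambda,z)$, unique up to a constant in $2\pi\mathbb Z$.

The condition $p\in V(\lambda,z)$ is open in $(\lambda,z)$. So there are finitely many points $p_v$ and a partition of unity $(\varphi_v)$ on $C$ with $p_v\in V(\lambda,z)$ on the support of $\varphi_v$. Define
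$$u(\lambda,z)=\exp\Big(i\sum_v\varphi_v(\lambda,z)\,\theta(p_v)\Big).$$
This does not depend on the choice of $\theta$. To check continuity at $(\lambda,z)$, join the relevant points $p_v$ by a compact connected polygonal set in $V(\lambda,z)$. That set stays in $V(\lambda',z')$ for nearby $(\lambda',z')$, and the argument on it can be chosen to vary continuously.

Extend $u$ by Tietze's theorem to $g':\Lambda\times\Delta\to\mathbb C$. On $\partial\Delta$ its direction is within $\pi/4$ of that of $z$. Linear interpolation therefore extends $g'$ to $2\Delta$, without new zeros, so that $g'(\lambda,z)=z$ on $\partial(2\Delta)$.

All zeros of $g'$ lie in $W$. By compactness, $\{|g'|<4\delta\}\subset W$ for some $\delta>0$. Apply Lemma 3.7 to $g'$. □

Two branches are not enough, already with two parameters.

**Example 3.9.** Consider configurations of seven distinct points in $\mathbb C$, four labelled positive and three negative. Choose a finite connected graph $\Gamma$ and a continuous family $X(\gamma)$, $\gamma\in\Gamma$, of such configurations whose monodromy $\pi=\pi_1(\Gamma)\to\mathfrak S_4\times\mathfrak S_3$ is surjective.

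Let $\Lambda=\Gamma\times\Gamma$. For small $\eta>0$, the $49$ points $a+\eta a'$, with $a\in X(\gamma)$ and $a'\in X(\gamma')$, are distinct. Give each the product of the two signs. Let $g_\lambda(z)$ be the product of the factors $z-p$ over the $25$ positive points and $\overline{z-p}$ over the $24$ negative points. For large $|z|$ its direction is close to that of $z$, so it can be modified there to a field with the same zeros.

A two-branch $\varepsilon$-selection with small $\varepsilon$ would give an open cover $U_1,U_2$ with a continuous choice of a zero on each $U_i$. Consider the components of their preimages in the universal cover of $\Lambda$. Their intersection graph is bipartite, and it is a tree because the universal cover is simply connected. The group $\pi\times\pi$ acts on this tree without inversions, and each vertex stabilizer fixes one of the $49$ zeros.

If every element of $\pi\times1$ fixes a vertex, then this finitely generated group fixes a vertex [22]. Otherwise one of its elements has an axis. The group $1\times\pi$ commutes with that element, so it acts on the axis by translations, and its commutator subgroup fixes a vertex.

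In both cases the commutator subgroup of $\mathfrak S_4\times\mathfrak S_3$ fixes one of the seven points. This is false. Hence $\beta(\Xi_g)=3$.

This proves Theorem 1.2(a) and the upper bound in (c).

## 4. Instability in Dimension at Least Three

Let $d\ge3$ and $D=[-1,1]^d$. Let $\mathbb K$ be a CW model of $K(\mathbb Z,d-1)$ containing $\partial D$ as a subcomplex that represents a generator of $\pi_{d-1}$. The pair $(\mathbb K,\partial D)$ is $d$-connected.

The following lemma converts a cohomological condition into a family with finite solution sets.

**Lemma 4.1.** *Let $\Lambda=[0,1]^n$, let $\Lambda_0\subset\Lambda$ be closed, and let $W\subset\Lambda_0\times\operatorname{int}D$ be relatively open. Assume that the projection $\Lambda_0\times\partial D\to\partial D$ extends to a continuous map*
$$(\Lambda_0\times D)\setminus W\to\mathbb K.$$
*Then there is a field $g$ over $\Lambda$, with finite zero sets, having the following property. If $\beta(\Xi_g)\le k$, then $\Lambda_0$ is covered by $k$ relatively open sets, each carrying a continuous map whose graph lies in $W$.*

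*Proof.* Put $C=((\Lambda_0\times D)\setminus W)\cup(\Lambda\times\partial D)$. The given map and the projection define a map $C\to\mathbb K$. It extends to a compact polyhedral neighbourhood $N$ of $C$ in $\Lambda\times D$. Triangulate $\Lambda\times D$ linearly, with $N$ and $\Lambda\times\partial D$ as subcomplexes.

(1) *Construction of $g$.* Let $M$ be the union of $\Lambda\times\partial D$, the $d$-skeleton of $N$, and the $(d-1)$-skeleton of $\Lambda\times D$. The projection on $\Lambda\times\partial D$ extends to a map $u:M\to\partial D$. On the $d$-skeleton of $N$ this follows from the $d$-connectivity of $(\mathbb K,\partial D)$. On the rest it follows from the $(d-2)$-connectivity of $\partial D$.

Choose a point $b_\tau$ in the relative interior of each simplex $\tau$, and form the corresponding derived subdivision. Let $M^*$ be the subcomplex spanned by the $b_\tau$ with $\tau\not\subset M$. Every point can be written as $(1-t)p+tp^*$, with $p\in M$ and $p^*\in M^*$ in a common simplex. Set $g=(1-t)u(p)$ at that point, and set $g(\lambda,z)=z$ outside $D$. This is a field whose zero set is $M^*$.

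(2) *The zero sets are finite.* A $j$-simplex of $M^*$ has vertices $b_{\tau_0},\dots,b_{\tau_j}$ with $\tau_0\subsetneq\dots\subsetneq\tau_j$ and $\dim\tau_i\ge d+i$. The projection of $\tau_i$ to $\Lambda$ has dimension at least $i$.

Choose the points $b_\tau$ in order of increasing dimension, each outside finitely many proper affine subspaces of the affine hull of $\tau$. In this way we can ensure that, in every such chain, the projection of $b_{\tau_i}$ is outside the affine span of the projections of its predecessors. Every simplex of $M^*$ then projects injectively to $\Lambda$. Hence every $\Xi_g(\lambda)$ is finite.

(3) *Zeros in $N$ cannot be used.* For a simplex of $M^*\cap N$ we have $\dim\tau_0\ge d+1$, so $j\le n-1$. Thus, for a dense set of parameters, all zeros of $g_\lambda$ lie outside $N$.

Choose $\varepsilon>0$ such that $N$ contains the $2\varepsilon$-neighbourhood of $C$ in $\Lambda\times D$. Let $s_1,\dots,s_k$ be a $k$-branch $\varepsilon$-selection. The closed sets
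$$\{\lambda:\ s_i(\lambda)\in D,\ \operatorname{dist}((\lambda,s_i(\lambda)),C)\ge\varepsilon\}$$
cover that dense set, and hence cover $\Lambda$. Therefore the relatively open sets $\{\lambda\in\Lambda_0:(\lambda,s_i(\lambda))\in W\}$ cover $\Lambda_0$. □

**Theorem 4.2.** *For every $d\ge3$ and every $r\ge1$, there are an integer $n$ and a field $g$ over $[0,1]^n$, with finite zero sets, such that $\beta(\Xi_g)>r$.*

*Proof.* Replacing $g(\lambda,z)$ by $(g(\lambda,z),z')$ adds coordinates without changing $\beta$. So let $d=3$ and $\mathbb K=\mathbb{CP}^\infty$. Put $\Theta=(S^3)^r$, with base point $\theta_0$.

(1) *A fibration over $\Theta$.* Form $H$ from $\Theta\times\mathbb K$ by attaching a cone on $\{\theta_0\}\times\mathbb K$. Extend the projection to $p:H\to\Theta$ by sending the cone to $\theta_0$.

Homotopy fibres commute with homotopy pushouts over a fixed base [18]. Hence the homotopy fibre of $p$ is the join
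$$\mathbb K*\Omega\Theta\simeq\mathbb K\wedge\Sigma\Omega\Theta.$$
By the James splitting [13] and the splitting of a suspended product, $\Sigma\Omega\Theta$ is a wedge of spheres of dimension at least three. So this fibre is $\Sigma^3V$, where $V$ is a countable wedge of spaces $\Sigma^j\mathbb K$ with $j\ge0$.

Let $H'\to\Theta$ be the mapping path fibration of $p$. Regard $H$ as a subspace of $H'$ by using constant paths. Let $E$ be the space of pairs $(\theta,f)$, where $f$ maps $D$ into the fibre of $H'$ over $\theta$ and
$$f(z)=(\theta,z)\in\Theta\times\mathbb K,\quad\forall z\in\partial D.$$
The relative homotopy lifting property shows that the projection $q:E\to\Theta$ is a Serre fibration. Since $\Sigma^3V$ is $2$-connected, its fibre $E_0$ is nonempty and weakly equivalent to $\Omega^3\Sigma^3V$.

(2) *An essential map on $E$.* Let $L$ be the $r$-fold smash power of the Moore space $S^3\cup_2e^4$. It is a simply connected finite complex whose homotopy groups are finite $2$-groups. The composite
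$$\phi:\Theta\to(S^3)^{\wedge r}\to L$$
is nonzero on mod $2$ homology. We show that $\phi q$ is not null-homotopic.

Call a pointed space $X$ *negligible* if $\operatorname{Map}_*(X,L)$ is weakly contractible. The inclusion $\mathbb Z/2^\infty\subset S^1$ induces a mod $2$ homology equivalence $B\mathbb Z/2^\infty\to\mathbb{CP}^\infty$. By obstruction theory and Lemma 2.3(i), $\mathbb K$ is negligible.

Negligibility is preserved by smash products with arbitrary pointed complexes, by wedges and other pointed homotopy colimits, and by extensions in cofibre sequences. Hence $V$ is negligible, and Lemma 2.3(ii) shows that $E_0$ is negligible. By Lemma 2.3(iii), $\phi q$ is not null-homotopic.

(3) *Passage to a finite parameter space.* The space $E$ has a countable CW approximation. Exhaust it by finite subcomplexes $E_j$. The groups $[\Sigma E_j,L]$ are finite, so their $\varprojlim^1$ vanishes. By the Milnor exact sequence, $\phi q$ is not null-homotopic on some $E_j$.

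We obtain a finite polyhedron $\Lambda_0$ and a map $\Lambda_0\to E$ whose projection $q_0:\Lambda_0\to\Theta$ has $\phi q_0$ not null-homotopic. Evaluation, followed by the retraction $H'\to H$, gives a map
$$f:\Lambda_0\times D\to H,\qquad f(\lambda,z)=(q_0(\lambda),z)\quad\text{for }z\in\partial D.$$
Let $W$ be the preimage of the open set $H\setminus(\Theta\times\mathbb K)$. The complement of $W$ maps to $\Theta\times\mathbb K$, and hence to $\mathbb K$, extending the projection on $\Lambda_0\times\partial D$. Embed $\Lambda_0$ in a cube and take the field $g$ of Lemma 4.1.

(4) *At least $r+1$ branches are needed.* Otherwise $\Lambda_0$ has an open cover $U_1,\dots,U_r$ and maps $s_i$ on $U_i$ with graphs in $W$. Then $pf(\lambda,s_i(\lambda))=\theta_0$. Moving $s_i(\lambda)$ linearly to a fixed point of $\partial D$ shows that $q_0|_{U_i}$ is null-homotopic.

After subdividing, shrink the cover to subcomplexes. By homotopy extension, the $i$-th coordinate of $q_0$ can be deformed to send the $i$-th subcomplex to the base point. After these deformations, the composite of $q_0$ with $\Theta\to(S^3)^{\wedge r}$ is constant. This contradicts (3). □

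The preceding proof gives no estimate of $n$. If $d$ may grow, K-theory gives a linear bound.

**Theorem 4.3.** *Let $r\ge1$, $n\ge5r+1$ and $d\ge10r$. There is a field $g$ over $[0,1]^n$, with finite zero sets, such that $\beta(\Xi_g)>r$.*

*Proof.* Let $X=SU(3)/SO(3)$ be the Wu manifold. It is a closed oriented $5$-manifold whose Stiefel–Whitney classes satisfy
$$Sq^1w_2=w_3,\qquad Sq^2w_3=w_2w_3\ne0.$$
Let $c:X\to S^5$ be a smooth map of degree one.

(1) *A class killed by $c$.* Let $h^*$ be the first Morava K-theory at the prime $2$. It is a multiplicative cohomology theory. The first differential of its Atiyah–Hirzebruch spectral sequence is, up to a unit, $Q_1=Sq^3+Sq^2Sq^1$ [25].

Let $\xi$ be the generator of $\widetilde h^5(S^5)$. The class $c^*\xi$ lies in the top filtration and is represented by $w_2w_3=Q_1w_2$. Hence $c^*\xi=0$.

Put $\Lambda_0=(S^5)^r$, and let $\xi_i$ be the pullback of $\xi$ from the $i$-th factor. The product $\xi_1\cdots\xi_r$ is nonzero, since the top cell of $\Lambda_0$ splits off stably.

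(2) *Construction of $W$.* By Whitney's theorem, $X^r$ embeds in $\operatorname{int}D$. Together with $c^{\times r}$, this embeds $X^r$ in $\Lambda_0\times\operatorname{int}D$. Let $W$ be a small open tubular neighbourhood of the image, and put $C=(\Lambda_0\times D)\setminus W$. Every $\xi_i$ pulls back to zero on $W$.

Let $\iota\in H^{d-1}(\Lambda_0\times\partial D;\mathbb Z)$ be the class pulled back from the generator on $\partial D$. Its coboundary in $H^d(\Lambda_0\times D,\Lambda_0\times\partial D)$ is, up to sign, Poincaré dual to $[\Lambda_0\times\{0\}]=[X^r]$. It is therefore supported in $W$, and restricts to zero in $H^d(C,\Lambda_0\times\partial D)$. So $\iota$ extends to $C$. Equivalently, the projection on $\Lambda_0\times\partial D$ extends to a map $C\to\mathbb K$.

(3) *Conclusion.* Since $S^5\times\mathbb R$ is an open subset of $\mathbb R^6$, induction embeds $\Lambda_0$ in $\mathbb R^{5r+1}$. Take the field $g$ of Lemma 4.1. If $\beta(\Xi_g)\le r$, then $\Lambda_0$ is covered by open sets $U_1,\dots,U_r$ that lift to $W$. Thus $\xi_i|_{U_i}=0$ for each $i$, and $\xi_1\cdots\xi_r=0$. This contradicts (1). □

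Theorem 4.2 proves Theorem 1.2(b). The lower bound in (c) is trivial for $n\le5$. For larger $n$, take $r=\lfloor(n-1)/5\rfloor$ in Theorem 4.3. This completes the proof of Theorem 1.2.

**Remark 4.4.** The families obtained from the converse part of Lemma 2.4 lie in the metric spaces $\Omega_1,\Omega_2$ of problems introduced in [1], and depend continuously on the parameter. So let $d\ge3$, and consider the subspace of either space formed by the problems with finite nonempty solution sets. For every $k$ there is an $\varepsilon>0$ such that the solution map has no $k$-branch $\varepsilon$-selection on this subspace.

**Remark 4.5.** The lower bounds use degenerate families, with additional solutions over a nowhere dense set of parameters. We make no claim about generic families. We have not determined the growth of $b(d,n)$ for fixed $d\ge3$, or the best constant in Theorem 1.2(c).

## 5. Applications

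### 5.1. Symmetric equilibrium problems

Consider the problem of Noor and Oettli with fixed constraints. Let $f_1,f_2:\Lambda\times A\times B\to\mathbb R$ be continuous, with $f_1$ strictly quasiconvex in $x$ and $f_2$ strictly quasiconvex in $y$.

(SEP$(\lambda)$): Find $(\bar x,\bar y)\in A\times B$ such that
$$f_1(\lambda,x,\bar y)\ge f_1(\lambda,\bar x,\bar y),\quad\forall x\in A,$$
$$f_2(\lambda,\bar x,y)\ge f_2(\lambda,\bar x,\bar y),\quad\forall y\in B.$$

Here only the smaller of the two dimensions matters.

**Theorem 5.1.** *Let $a=\min\{\dim A,\dim B\}\ge1$. Over all families (SEP) with compact parameter space and finite solution sets, the supremum of the branch number is $2$ if $a=1$, is $3$ if $a=2$, and is infinite if $a\ge3$.*

*Proof.* Assume that $\dim A=a$. The best replies $\varphi(\lambda,y)\in A$ and $\psi(\lambda,x)\in B$ are single-valued and uniformly continuous. The solutions are the pairs $(x,\psi(\lambda,x))$ with $x=\varphi(\lambda,\psi(\lambda,x))$. Thus approximate selections of the fixed points of this self-map of $A$ give approximate selections of the solutions. Theorems 3.5 and 3.8 give the upper bounds.

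Conversely, rescale a field in dimension $a$ so that its zeros are the fixed points of a family $h_\lambda:A\to A$, as in Lemma 2.4. Choose an affine embedding $j:A\to B$ and a continuous map $\rho:B\to A$ with $\rho j=\mathrm{id}$. For the costs
$$f_1=\|x-h_\lambda(\rho y)\|^2,\qquad f_2=\|y-jx\|^2,$$
the solutions are the pairs $(x,jx)$ with $h_\lambda(x)=x$. Apply Examples 3.6 and 3.9 and Theorem 4.2. □

### 5.2. Real polynomial equations

**Theorem 5.2.** *Let $m$ be odd and $\varepsilon>0$. The space of monic real polynomials of degree $m$ is the union of two open sets, each carrying a continuous function whose value is within $\varepsilon$ of a real root. For $m\ge3$ and small $\varepsilon$, one open set does not suffice.*

*Proof.* List the real parts of the $m$ complex roots in nondecreasing order, with multiplicities. This defines a continuous map $a$ from the space of polynomials to $C_m$. Nonreal roots occur in conjugate pairs, so every element of $\operatorname{odd}(a)$ is a real root. Apply Lemma 3.4.

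For the last assertion, apply the argument of Example 3.6 to $(z^2+1)^{(m-3)/2}(z^3-3z-\lambda)$. □

**Remark 5.3.** A lower bound growing like $\log_2m$ for this covering number is stated in [23]. As we understand its definitions, Theorem 5.2 is incompatible with that statement. We have not examined the argument of [23]. The upper bound above depends only on Lemmas 3.3 and 3.4.
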